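\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\SL}{\mathsf{SeqStr}_{\mathsf{SL}}}
\newcommand{\SLD}{\mathsf{SeqStr}^{\neq}_{\mathsf{SL}}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\vs}{\mathfrak{s}}
\newcommand{\vt}{\mathfrak{t}}
\newcommand{\vx}{\mathfrak{x}}
\newcommand{\vy}{\mathfrak{y}}
\newcommand{\vn}{\mathfrak{n}}
\newcommand{\sep}{{\dagger}}

\title{Decision Procedure for Straight-Line String Sequence Constraints with Distinctness and Disjointness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A program that splits a string often goes on to check that the resulting sequence has no duplicates, or that it shares no element with another sequence. Such a test compares unboundedly many strings of unbounded length. Hu, Chen, R\"ummer, Song and Wu proved that the straight-line fragment of their theory of string sequences, which has neither test, is decidable. We show that it stays decidable when any number of distinctness constraints, disjointness constraints and lower bounds on the number of different elements are added, provided that they occur positively. They may be applied to arbitrary terms and combined with transducers, symbolic indices and linear arithmetic on lengths. The extended logic defines non-semilinear sets of lengths, so it goes beyond cost-enriched automata, and a single negated constraint makes it undecidable. The proof rests on a completeness theorem for quantifier instantiation: an unsatisfiable formula is refuted by finitely many disequalities between elements that finite automata can locate. We obtain no complexity bound.
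\end{abstract}

\section{Introduction}

Programs routinely turn a string into a list of keys, column names or path components. What they check next is often a property of the list as a set: no key occurs twice, no key is among those reserved by another input, or at least $n$ different keys are present. A symbolic execution of such a program has to combine these tests with the operations that produced the list and with arithmetic on its length.

Hu et al.~\cite{HCRSW25} introduced the theory $\op{SeqStr}$ of string sequences, with operations such as $\op{split}$, $\op{join}$, $\op{filter}$ and $\op{matchAll}$. Their main theorem is that its straight-line fragment $\SL$ is decidable. They encode sequences as strings and propagate cost-enriched finite automata (CEFAs)~\cite{CHH20} backwards through the definitions, until only linear arithmetic remains.

That method cannot be extended to duplicate-freeness. Any $k$ different strings over one letter have total length at least $k(k-1)/2$, and linear arithmetic cannot express this. To our knowledge, no other decidability result covers these tests either. Straight-line string constraints with lengths admit disequalities~\cite{LB16}, but only a number fixed by the formula. The results on negated containment~\cite{CHHHL25,HHHL25} compare one string with the factors of another. Tree automata with global constraints~\cite{BCGJV13} can demand that many subterms be pairwise different, but their decidable counting constraints only compare counts with constants.

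\smallskip\noindent\emph{Contributions.}
We extend $\SL$ to a logic $\SLD$ by allowing positive Boolean combinations of the atoms
\[
\op{distinct}(s),\qquad \op{disjoint}(s,t),\qquad \op{card}(s)\ge n,
\]
where $\op{card}(s)$ is the number of different elements of $s$. The straight-line condition applies only to the definitions. The new atoms may be used any number of times, on terms that depend on common inputs. Our main result is that satisfiability of $\SLD$ is decidable (Theorem~\ref{thm:main}). The extension is strict (Proposition~\ref{prop:strict}), and the restriction to positive occurrences is necessary (Proposition~\ref{prop:undec}).

The procedure imposes the disequalities on more and more elements, which are selected by formulas of monadic second-order logic. Each finite stage is decidable by Parikh's theorem. The main work is to show that the formula is satisfiable if every finite stage is (Theorem~\ref{thm:complete}). Equal elements can often be separated by pumping, but pumping creates new elements and disturbs the length constraints. We handle the first difficulty with a rank on elements, and the second by an induction on the number of linear equations.

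\smallskip\noindent\emph{Organization.}
Section~\ref{sec:prelim} collects the classical facts we use, and Section~\ref{sec:example} works through an example. The logic is defined in Section~\ref{sec:logic} and shown decidable in Section~\ref{sec:proc}. Sections~\ref{sec:related} and~\ref{sec:conc} discuss earlier work and open questions.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Strings and transducers.}
The finite alphabet $\Sigma$ is part of the input. Let $\sep\notin\Sigma$ and $\Sigma_\sep=\Sigma\cup\{\sep\}$. We identify a sequence $(z_0,\dots,z_{k-1})$ of strings with the word $z_0\sep\cdots z_{k-1}\sep$. This is the encoding of~\cite{HCRSW25} without its leading separator. A \emph{factor} of a word is a contiguous part of it, taken with its position. A \emph{cut} is a place between two adjacent positions or at either end. We write $\|\cdot\|$ for the maximum norm.

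Transducers are one-way and nondeterministic, and may have $\varepsilon$-transitions. In a \emph{counting transducer} each transition also carries an integer vector. An accepting run produces an output word and the sum of its vectors, so a counting transducer is a CEFA with output.

\smallskip\noindent\textbf{Classical facts.}
\begin{description}
\item[(F1)] If $L\subseteq T^*$ is regular and $w:T^*\to\Z^d$ is a morphism, then $w(L)$ is effectively semilinear, that is, definable in Presburger arithmetic~\cite{Par66}. In particular, it is decidable whether $0\in w(L)$.
\item[(F2)] A property of words with marked positions is regular if and only if it is definable in monadic second-order logic (MSO). Both translations are effective~\cite{Tho97}.
\item[(F3)] For every finite set of words, some morphism into a finite group is injective on that set, since free groups are residually finite~\cite{Hal50}. Note that the image of a word in a finite group $G$ does not change when a power $c^N$ is inserted with $N$ divisible by $|G|$.
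\item[(F4)] By Carath\'eodory's theorem, a convex combination of vectors in $\R^d$ is a convex combination of at most $d+1$ of them, and a nonnegative combination is a nonnegative combination of at most $d$ of them.
\end{description}

\noindent\textbf{Limits.}
Fix a nonprincipal ultrafilter on the positive integers. A property holds for \emph{almost all} $n$ if the set of such $n$ is in the ultrafilter, and all limits are taken along it. Thus every property or its negation holds for almost all $n$, a sequence with finitely many values is constant for almost all $n$, and bounded real sequences converge. A nonnegative sequence either tends to infinity or is \emph{bounded}, by which we mean bounded by one constant for almost all $n$. The ultrafilter is used only to prove that the algorithm terminates.

\section{Motivating Example}\label{sec:example}

The following JavaScript function accepts a query if its keys are pairwise different and none of them is reserved.

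{\small
\begin{verbatim}
function accept(query, reserved) {
  const keys  = query.match(/[A-Za-z]+=/g) || [];
  const taken = reserved.match(/[A-Za-z]+=/g) || [];
  if (new Set(keys).size !== keys.length) return false;
  if (keys.some(k => taken.includes(k))) return false;
  console.assert(3 * keys.length <= query.length + 52);
  return true;
}
\end{verbatim}}

\noindent Let $e$ be the regular expression in the code. The assertion can fail exactly when this formula is satisfiable:
\begin{gather*}
\mathtt{keys}=\op{matchAll}_e(\mathtt{query})\ \wedge\ \mathtt{taken}=\op{matchAll}_e(\mathtt{reserved})\ \wedge\\
\op{distinct}(\mathtt{keys})\ \wedge\ \op{disjoint}(\mathtt{keys},\mathtt{taken})\ \wedge\\
3\cdot\op{seqlen}(\mathtt{keys})>\op{strlen}(\mathtt{query})+52 .
\end{gather*}
It is unsatisfiable, because only 52 keys have length two and all others are longer. Without the second line it is satisfied by a long repetition of \texttt{a=}.

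The refutation needs only a small part of the distinctness constraint. For each key $z$ of length two, it suffices to demand that the first and the second element equal to $z$, if both exist, be different. These are 52 disequalities between elements that an automaton can locate. No finite set of constant indices would do, since the repetition could start after all of them. We shall see that every unsatisfiable formula has a finite refutation of this kind.

\section{A Theory of String Sequences with Distinctness}\label{sec:logic}

We take the integer, string and sequence terms from~\cite{HCRSW25}:
\begin{align*}
it &::= n \mid \vn \mid it+it \mid it-it \mid \op{strlen}(strt) \mid \op{seqlen}(seqt)\\
strt &::= z \mid \vx \mid strt\cdot strt \mid \op{nth}(seqt,it) \mid \op{join}_z(seqt)\\
seqt &::= (strt) \mid s \mid \vs \mid seqt\cdot seqt \mid seqt[it\to strt] \mid seqt[it,it]\\
&\qquad \mid \op{filter}_e(seqt) \mid \op{split}_e(strt) \mid \op{matchAll}_e(strt).
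\end{align*}
Here $n,z,s$ are constants, $\vn,\vx,\vs$ are variables and $e$ is a regular expression.

Indices start at $0$. The term $\op{nth}(s,i)$ is the element at index $i$, and $s[i,j]$ consists of the $j$ elements starting there, truncated at the end of $s$. These are undefined if $i$ is out of range or $j<0$, and an atom containing an undefined term is false. The update $s[i\to z]$ overwrites index $i$, and has no effect if $i$ is out of range. The operation $\op{join}_z$ concatenates the elements with $z$ between them, and $\op{filter}_e$ keeps the elements that match $e$. Finally, $\op{matchAll}_e$ lists the successive leftmost longest nonempty matches of $e$, and $\op{split}_e$ lists the strings that these matches separate.

A formula of $\SL$, or \emph{straight-line formula}, is a conjunction of integer comparisons, regular constraints $strt\in e$, and definitions $\vx=strt$ or $\vs=seqt$. No variable may be defined twice, and the dependencies between variables must be acyclic. Occurrences inside integer terms do not count as dependencies. We also allow a variable to be defined as an output of a transducer on another variable, where either may be a string or an encoded sequence.

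\begin{definition}
A formula of $\SLD$ has the form $\varphi\wedge\psi$, where $\varphi$ is straight-line and $\psi$ is built by $\wedge$ and $\vee$ from integer comparisons, regular constraints and the following atoms:
\begin{itemize}
\item $\op{distinct}(seqt)$: the elements at any two different indices are different;
\item $\op{disjoint}(seqt,seqt)$: the two sequences have no common element;
\item $\op{card}(seqt)\ge it$: the sequence has at least $it$ different elements.
\end{itemize}
\end{definition}

\begin{example}
The disequality $\vx\ne\vy$ is $\op{disjoint}((\vx),(\vy))$. With a fresh variable $\vn$, the atom $\op{disjoint}((\op{nth}(\vs,\vn)),\vt)$ says that some element of $\vs$ is missing from $\vt$. If $\vt$ is obtained from $\vs$ by a lower-casing transducer, then $\op{distinct}(\vt)$ says that $\vs$ has no duplicates even when case is ignored.
\end{example}

\begin{proposition}\label{prop:strict}
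The models of a straight-line formula, projected to its integer variables, form a semilinear set. This fails for $\SLD$.
\end{proposition}
\begin{proof}
The first claim follows from (F1) and Lemma~\ref{lem:pres} below. The formula
\[
\vx=\op{join}_\varepsilon(\vs)\wedge\vx\in a^*\wedge\vn_1=\op{seqlen}(\vs)\wedge\vn_1\ge1\wedge\vn_2=\op{strlen}(\vx)\wedge\op{distinct}(\vs)
\]
defines $\{(k,\ell)\mid k\ge1,\ \ell\ge k(k-1)/2\}$. In a semilinear set the least $\ell$ would be bounded by a linear function of $k$. \qed
\end{proof}

The next proposition adapts the usual encoding of Post's correspondence problem by string replacements (see~\cite{LB16}).

\begin{proposition}\label{prop:undec}
Satisfiability of a straight-line formula together with one constraint of any of the following forms is undecidable:
\begin{gather*}
\neg\op{distinct}(\vs),\qquad \neg\op{disjoint}(\vs,\vt),\qquad \op{card}(\vs)\le1,\\
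\forall i\,\bigl(0\le i<\op{seqlen}(\vs)\to\op{nth}(\vs,i)\ne\op{nth}(\vt,i)\bigr).
\end{gather*}
\end{proposition}
\begin{proof}
Let $f,g:A^*\to\{0,1\}^*$ be morphisms with $A\cap\{0,1\}=\emptyset$, and require $\vx\in A^+$. Composing the operations $\op{join}_{f(a)}\circ\op{split}_a$ for $a\in A$ gives a term for $f(\vx)$, and likewise for $g(\vx)$. The equation $f(\vx)=g(\vx)$ is expressed by the first or third constraint with $\vs=(f(\vx))\cdot(g(\vx))$, and by the second with $\vs=(f(\vx))$ and $\vt=(g(\vx))$. For the fourth, let $\bar g$ be $g$ with the output letters exchanged. Put $\vs=\op{matchAll}_{0+1}(f(\vx))$ and $\vt=\op{matchAll}_{0+1}(\bar g(\vx))$, and require equal lengths. \qed
\end{proof}

\section{The Decision Procedure}\label{sec:proc}

\begin{theorem}\label{thm:main}
Satisfiability of $\SLD$, that is, of straight-line formulas with positive distinctness, disjointness and cardinality lower-bound constraints, is decidable.
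\end{theorem}

Section~\ref{sec:reduce} translates a formula into a problem about an automaton that writes on several tapes. Section~\ref{sec:algo} gives the algorithm for that problem. Sections~\ref{sec:repair}--\ref{sec:induction} prove that it terminates.

\subsection{From string sequences to block systems}\label{sec:reduce}

A \emph{presentation} consists of a finite alphabet $T$, a regular language $L\subseteq T^*$, a morphism $w:T^*\to\Z^d$, a morphism $T^*\to\Z$ for each integer variable, and a list $(g_1,\dots,g_k)$ of morphisms $T^*\to\Sigma_\sep^*$ for each string or sequence variable. Every $u\in L$ with $w(u)=0$ describes an assignment: an integer variable receives its image of $u$, and any other variable receives $g_1(u)\cdots g_k(u)$. The next lemma uses the technique of Lin and Barcel\'o~\cite{LB16} for splitting a transducer along a concatenation.

\begin{lemma}\label{lem:pres}
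From a straight-line formula one can compute finitely many presentations that together describe exactly its models.
\end{lemma}
\begin{proof}
A presentation can be extended in four ways. Existing morphisms are always taken to be trivial on new letters.
\begin{enumerate}
\item To add a variable ranging over a regular set, append to $L$ a copy of that set over new letters. This covers constants and undefined variables. Integers are spelled with two letters of values $1$ and $-1$.
\item To add the concatenation of two variables, concatenate their lists.
\item To apply a counting transducer with transition set $\Delta$ to a variable with list $(g_1,\dots,g_k)$, add the letters $\{1,\dots,k\}\times\Delta$. The new language consists of the words with the following properties. The projection to $T$ is in $L$. The transitions with index $1$, followed by those with index $2$, and so on, form an accepting run. The transitions with index $i$ between a letter $t\in T$ and the next letter of $T$, or the end, read $g_i(t)$. Those before the first letter of $T$ read $\varepsilon$.

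This language is regular, since an automaton can guess the $k-1$ intermediate states. The outputs of the transitions with index $i$ give the $i$-th morphism of the new variable, and the vectors give new integer variables.
\item To impose a linear comparison $it_1\bowtie it_2$, add an integer variable $\vn$ ranging over $\{n\mid n\bowtie0\}$, and add $it_1-it_2-\vn$ as a coordinate of $w$.
\end{enumerate}

Name all subterms by fresh variables and treat the definitions in dependency order. The operations $\op{join}$, $\op{filter}$, $\op{split}$ and $\op{matchAll}$ are computed by transducers on encodings~\cite[Appendix~A]{HCRSW25}, and a transducer can check a regular constraint. Lengths are computed by counting transducers. So are $\op{nth}(s,i)$ and $s[i,j]$: the transducer guesses the part to keep, and counts the separators before it and inside it. For $i$ in range, $s[i\to z]$ is the concatenation of such a part of $s$, the word $z\sep$, and another such part.

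The case distinctions on indices give finitely many presentations. Once all definitions are treated, step~4 imposes the integer comparisons, the case conditions, and the equations between counts and index terms. Finally, forget the auxiliary variables. \qed
\end{proof}

\begin{definition}
A \emph{block system} consists of a finite alphabet $T$, a regular language $L\subseteq T^*$, a \emph{weight} morphism $w:T^*\to\Z^d$, and the following data:
\begin{itemize}
\item $m\ge1$ \emph{tapes}, and finitely many \emph{tracks} arranged into disjoint lists called \emph{names};
\item for each letter of $T$, at most one symbol that it \emph{writes}: either a symbol of $\Sigma_\sep$ on one tape or a symbol of $\Sigma$ on one track;
\item a symmetric relation $E$ on the set of tapes and names, which may relate a tape to itself.
\end{itemize}
\end{definition}

Let $u\in T^*$. A position that writes $\sep$ is a \emph{delimiter}. A \emph{block} of $u$ is a pair of consecutive delimiters of one tape, and its \emph{window} is the factor strictly between them. The \emph{letters} of the block are the positions in its window that write on its tape, and its \emph{content} is the word they write. The letters of a name are the positions that write on its tracks. Its content is the concatenation of the words on these tracks, in the order of the list.

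Blocks and names are called \emph{items}. The \emph{length} of an item is that of its content. The \emph{class} of a block is its tape, and the class of a name is the name itself. A \emph{conflict} is a pair of different items with equal contents and $E$-related classes. A \emph{solution} is a word $u\in L$ with $w(u)=0$ and no conflict.

\begin{lemma}\label{lem:block}
From a formula of $\SLD$ one can compute finitely many block systems such that the formula is satisfiable if and only if one of them has a solution.
\end{lemma}
\begin{proof}
By passing to disjunctive normal form and naming terms, we may assume that the formula is a conjunction whose new atoms have variables as sequence arguments. Replace $\op{card}(\vs)\ge it$ by $\op{distinct}(\vt)\wedge\op{seqlen}(\vt)\ge it$, where a transducer obtains the fresh variable $\vt$ by deleting arbitrary elements of $\vs$. Apply Lemma~\ref{lem:pres} to the straight-line part, and take one of the presentations.

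Consider one argument of a new atom, with list $(g_1,\dots,g_k)$. Guess the set $J$ of indices $i$ for which $g_i(u)$ contains $\sep$. For $i\in J$, write the part of $g_i(u)$ from its first to its last separator on a new tape, and the parts before and after on two new tracks. For $i\notin J$, write $g_i(u)$ on a new track. Every element of the sequence is then either a block, or ends at the first separator of some $g_i(u)$. In the second case it is a concatenation of consecutive tracks, which we declare to be a name. The tracks after the very last separator are empty and are dropped.

Do this with separate tapes and tracks for every argument of every atom. After each letter $t$, insert new letters of weight zero that write the symbols of the words $g_i(t)$ one at a time. An automaton can check the guesses and the destination of each symbol, so the language stays regular. For $\op{distinct}(\vs)$, let $E$ relate all pairs of classes of this argument, including each class with itself. For $\op{disjoint}(\vs,\vt)$, let it relate the classes of one argument with those of the other. Add an unused tape if there is none. \qed
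\end{proof}

\subsection{Finite instantiation}\label{sec:algo}

Fix a block system. A \emph{selector} is an MSO formula over $T$ with one free position variable. It selects the block that ends at the first position satisfying it, if there is such a block. Enumerate all selectors effectively. An item is \emph{$n$-selected} if it is a name or is selected by one of the first $n$ selectors. An \emph{$n$-approximate solution} is a word $u\in L$ with $w(u)=0$ and no conflict between two $n$-selected items.

\begin{lemma}\label{lem:approx}
It is decidable whether an $n$-approximate solution exists.
\end{lemma}
\begin{proof}
Mark the windows of the selected blocks. Guess which selectors select a block, on which tapes, and which of these blocks coincide. By (F2), the correctly marked words that agree with the guess form a regular language. We obtain a presentation with one variable for the content of each selected item, and have to impose finitely many disequalities.

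Two words differ if and only if their lengths differ or they have different letters at the same index. Each alternative can be imposed by steps~3 and~4 in the proof of Lemma~\ref{lem:pres}. Now apply (F1). \qed
\end{proof}

\begin{theorem}\label{thm:complete}
A block system that has an $n$-approximate solution for every $n$ has a solution.
\end{theorem}

Theorem~\ref{thm:main} follows. For each system from Lemma~\ref{lem:block}, and for $n=1,2,\dots$, answer ``yes'' if some word of length at most $n$ is a solution, and ``no'' if there is no $n$-approximate solution. Both answers are correct, and by Theorem~\ref{thm:complete} one of them is eventually given.

For the induction we need a stronger statement. Call a sequence $(\rho_n)$ of words \emph{admissible} if, for every $j$, almost all $\rho_n$ are $j$-approximate solutions. The hypothesis of Theorem~\ref{thm:complete} provides such a sequence.

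\begin{proposition}\label{prop:dense}
Let $(\rho_n)$ be admissible. For almost all $n$, and for every morphism $\gamma$ from $T^*$ into a finite group, there is a solution $u$ with $\gamma(u)=\gamma(\rho_n)$.
\end{proposition}

It matters that $\gamma$ may be chosen after $n$. This will let us preserve any fixed number of disequalities of $\rho_n$ without adding coordinates to $w$.

\subsection{Removing conflicts by pumping}\label{sec:repair}

For items $b,b'$ and a cut $t$, let $\delta(t)$ be the number of letters of $b$ before $t$ minus the number of letters of $b'$ before $t$. The \emph{delay} of the pair is $\max_t|\delta(t)|$. It depends only on the order in which their letters occur. For a conflict of delay $D$ between items of length $\ell$, the definition gives two facts.
\begin{description}
\item[(D1)] In a factor where one item has no letter, the other has at most $2D$ letters.
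\item[(D2)] We have $D\le\ell$, with equality if the items are blocks with disjoint windows.
\end{description}
For fixed $D$, it is a regular property that two marked blocks form a conflict of delay at most $D$. An automaton only has to store the at most $D$ symbols by which one block is ahead.

\begin{lemma}\label{lem:delay}
Let $(\rho_n)$ be admissible and $D\in\N$. Almost all $\rho_n$ have no conflict between names and no conflict of delay at most $D$.
\end{lemma}
\begin{proof}
Names are always selected. The conflicts of delay at most $D$ between two blocks are MSO-definable. So are the conflicts between a block and a name of length at most $2D+1$. Hence finitely many selectors select the blocks of the first such conflict, whenever there is one.

It remains to consider a conflict of delay at most $D$ between a block $b$ and a name of length at least $2D+2$. At the $(D+1)$-th position that writes on a track of the name, $b$ has received between $1$ and $2D+1$ letters. That position is therefore in the window of $b$. So $b$ is selected by a formula that depends only on $D$, the name and the tape.

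Thus, for some $j$, no $j$-approximate solution has any of these conflicts. \qed
\end{proof}

The \emph{oscillation} $\osc(u)$ is the maximum of $\|w(f)\|$ over all factors $f$ of $u$. Equivalently, it is the diameter of the set of weights of prefixes of $u$. For a block $b$ with window $f$, put
\[
\rank(b)=m\cdot\osc(f)+\#\{\text{tapes that have a delimiter in } f\}.
\]
Names have rank $\infty$. The rank of a conflict is the smaller of the ranks of its items. For each $r\in\N$, it is a regular property that a marked block has rank $r$.

We use a nondecreasing function $F:\N\to\N$ to classify conflicts. A conflict of rank $r$ is \emph{soft} if $r<\infty$ and its delay exceeds $F(r)$. Otherwise it is \emph{hard}. A block $b$ is \emph{short} if its length is at most $2F(\rank(b))$.

The function is defined by recursion. Let $H_r$ be the set of words that have no hard conflict of rank less than $r$ between two blocks, or between a short block and a name. This language is regular and depends only on $F(0),\dots,F(r-1)$. Fix a deterministic automaton for $L\cap H_r$, with $s_r$ states. Starting from $F(-1)=0$, put
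\[
F(r)=\max\bigl(F(r-1),\ 3s_r(2r+1)^d\bigr).
\]

\begin{lemma}\label{lem:repair}
Let $u\in L$ have no hard conflict, and let $\gamma:T^*\to G$ be a morphism into a finite group. There is a conflict-free $u'\in L$ with $w(u')=w(u)$ and $\gamma(u')=\gamma(u)$.
\end{lemma}
\begin{proof}
Suppose that $b,b'$ is a conflict of rank $r=\rank(b)$. We remove it by a step that keeps the word in $L$, preserves $w$ and $\gamma$, and leaves no hard conflict. Conflicts that survive keep their ranks, and all new ones have rank less than $r$. The numbers of conflicts, listed by decreasing rank, then decrease lexicographically. Hence finitely many steps suffice.

\smallskip\noindent\emph{Choice of a factor.}
The function $\delta$ of the pair vanishes at both ends of $u$, changes by at most one per position, and does not increase outside the window of $b$. So it is nonpositive at the start of the window and nonnegative at its end, and it attains its extreme values at cuts of the window. As the conflict is soft, $\delta$ takes more than $F(r)$ values at these cuts.

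Associate with each such cut the state of the automaton for $L\cap H_r$, the weight read since the start of the window, and the number of delimiters of $b'$ before the cut (zero if $b'$ is a name). There are at most $s_r\cdot(2r+1)^d\cdot3\le F(r)$ possibilities, so two cuts with different values of $\delta$ agree in these data. They give a factorization $u=xcy$ such that
\begin{itemize}
\item $c$ lies in the window of $b$ and contains no delimiter of $b'$;
\item $c$ contains different numbers of letters of $b$ and of $b'$;
\item $w(c)=0$, and $xc^Ny\in L\cap H_r$ for every $N$.
\end{itemize}
By (F3), choose $\eta:\Sigma^*\to G'$ injective on the set of contents of the items of $u$. Choose $N>2|c|$ with $N\equiv1$ modulo $|G||G'|$, and let $v=xc^Ny$. Then $w(v)=w(u)$ and $\gamma(v)=\gamma(u)$.

\smallskip\noindent\emph{Old items.}
Call an item of $u$ \emph{spanning} if it is a name or its window contains $c$. It corresponds to an item of $v$ that extends over all copies of $c$. Any other block either ends in $xc$, or ends in $y$ and begins in $cy$. In the first case we identify it with its copy in the prefix $xc$ of $v$, and in the second with its copy in the suffix $cy$. These are the \emph{old} items of $v$.

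Old items keep their ranks because $w(c)=0$. Their contents keep their images under $\eta$, so two old items conflict in $v$ only if they did in $u$. The items $b$ and $b'$ now have different lengths.

If two old items still conflict, they have gained equally many letters. Their delay has not decreased, as the following cases show.
\begin{itemize}
\item If both are spanning, they have equally many letters in $c$, and their function $\delta$ takes the same values as before.
\item If exactly one is spanning, it has no letter in $c$, and the order of their letters is unchanged. The order is also unchanged if both lie in the prefix or both lie in the suffix.
\item If one lies in the prefix and the other in the suffix, their delay is the largest possible, by (D2).
\end{itemize}
So these conflicts remain soft.

\smallskip\noindent\emph{New blocks.}
Every other item $a$ of $v$ is a block with both delimiters in $c^N$. Its window is a factor of $cc$, so its length is less than $2|c|$ and the oscillation of its window is at most $\osc(c)$. Every tape with a delimiter in the window of $a$ has one in the window of $b$. The tape of $a$ has one in the latter but not in the former. Hence $\rank(a)<r$.

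Since $v\in H_r$, the block $a$ has no hard conflict with another block. Suppose it has one with a name. The name has no letter in $c$, for otherwise its length would be at least $N$. By (D1), $a$ is short, which again contradicts $v\in H_r$. \qed
\end{proof}

Lemmas~\ref{lem:delay} and~\ref{lem:repair} settle the case in which $\osc(\rho_n)$ is bounded. In the other case we look for words that can be inserted to adjust the weight.

\subsection{Finding loops whose weights cancel}\label{sec:loops}

Fix an admissible sequence $(\rho_n)$ and a deterministic automaton $\mathcal A$ for $L$. Let $U$ be a set of tapes. A \emph{$U$-word} is a word whose delimiters all belong to tapes in $U$. A \emph{$U$-round} is a nonempty $U$-word that contains a delimiter of every tape in $U$ and has no shorter nonempty prefix with this property. In particular, an $\emptyset$-round is a single letter that is not a delimiter. A \emph{$U$-piece} is a product of two $U$-rounds.

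In a product of $U$-pieces, every block lies within two consecutive rounds. Two blocks with intersecting windows thus lie within three consecutive rounds, and hence \emph{within two consecutive pieces}.

For $k\in\N$ put $r_k=2km+m$. This bounds the rank of every block in a word of oscillation at most $2k$. Let $\equiv_k$ be the intersection of the syntactic congruences of the following finitely many regular languages:
\begin{enumerate}
\item[(a)] for each $i\le k$ and each integer vector $v$ with $\|v\|\le k$, the words of oscillation $i$ and weight $v$;
\item[(b)] the words with a hard conflict of rank at most $r_k$ between two blocks;
\item[(c)] for each tape $\sigma$ and each $z\in\Sigma^*$ with $|z|\le2F(r_k)$, the three languages of words whose output on $\sigma$ begins with $z\sep$, ends with $\sep z$, and contains $\sep z\sep$.
\end{enumerate}

A \emph{joint} is a tuple $(U,q,p,p')$, where $q$ is a state of $\mathcal A$ and $p,p'$ are $U$-pieces. Its \emph{level} is $k=\max(\osc(p),\osc(p'))$. Its \emph{type} consists of $U$, $q$, $k$ and the $\equiv_k$-classes of $p$ and $p'$. There are finitely many types of each level. By (a), joints of equal type can be recombined:
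\begin{equation}\label{eq:glue}
\parbox{0.85\textwidth}{if $(U,q,p,p')$ and $(U,q,\tilde p,\tilde p')$ have type $\theta$, then so does $(U,q,p,\tilde p')$.}
\end{equation}

An \emph{occurrence} of a type $\theta$ in a word $xpp'y$ is a factor $pp'$ such that $(U,q,p,p')$ has type $\theta$, where $q$ is the state of $\mathcal A$ after $xp$. The type is \emph{recurrent} if, for every $j$, almost all $\rho_n$ contain $j$ pairwise disjoint occurrences of it.

\begin{lemma}\label{lem:joint}
Let $(U,q,p,p')$ be a joint of recurrent type.
\begin{enumerate}
\item[(i)] No two blocks of $pp'$ form a hard conflict.
\item[(ii)] Suppose that $pp'$ has a short block with content $z$ on tape $\sigma$. Then almost all $\rho_n$ have a block with content $z$ on $\sigma$, and have no item with content $z$ whose class is $E$-related to $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k$ be the level. Every occurrence of the type is $\equiv_k$-equivalent to $pp'$, and $\osc(pp')\le2k$. If (i) failed, then by (b) almost all $\rho_n$ would have a conflict of delay at most $F(r_k)$. In (ii), condition (c) shows that almost all $\rho_n$ have two different blocks with content $z$ on $\sigma$. An item with content $z$ and $E$-related class would conflict with one of them, with delay at most $|z|$. Lemma~\ref{lem:delay} excludes both. \qed
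\end{proof}

\begin{definition}
A \emph{loop} is a product $c=p_1\cdots p_s$ of $s\ge1$ $U$-pieces, together with states $q_0,\dots,q_s=q_0$, such that $p_i$ leads $\mathcal A$ from $q_{i-1}$ to $q_i$ and each joint $(U,q_i,p_i,p_{i+1})$ has recurrent type. Here $p_{s+1}=p_1$. The type of the last joint $(U,q_s,p_s,p_1)$ is the \emph{base type} of the loop.
\end{definition}

A loop need not be a factor of any $\rho_n$.

\begin{lemma}\label{lem:loops}
If $\osc(\rho_n)\to\infty$, then there are loops $c_1,\dots,c_h$ of nonzero weight, with $h\ge1$, and positive integers $\lambda_i$ such that $\sum_i\lambda_iw(c_i)=0$.
\end{lemma}
\begin{proof}
Let $\Cone\subseteq\R^d$ be the set of finite nonnegative combinations of weights of loops. This cone need not be closed. Suppose the conclusion fails. As the weights are integral, there is no such relation with positive real coefficients either, so
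\begin{equation}\label{eq:pointed}
\Cone\cap-\Cone=\{0\}.
\end{equation}

Call a sequence $(v_n)$ of vectors \emph{conic} if $\lim v_n/M_n\in\Cone$ whenever $M_n\to\infty$ and $M_n\ge\|v_n\|$. We record three properties.
\begin{description}
\item[(C1)] Bounded sequences are conic. If $\lim v_n/\|v_n\|\in\Cone$, then $(t_nv_n)$ is conic for all $t_n\ge0$.
\item[(C2)] The sum of two conic sequences is conic.
\item[(C3)] If $\osc(f_n)\to\infty$ and $(w(g_n))$ is conic for every choice of factors $g_n$ of $f_n$, then $\lim w(f_n)/\osc(f_n)\in\Cone\setminus\{0\}$.
\end{description}
Property (C1) is immediate. For (C2), let $M_n\to\infty$ with $M_n\ge\|v_n+v'_n\|$, and put $M'_n=\max(M_n,\|v_n\|,\|v'_n\|)$. The limits $a=\lim v_n/M'_n$ and $a'=\lim v'_n/M'_n$ are in $\Cone$, and
\[
a+a'=t\cdot\lim(v_n+v'_n)/M_n,\qquad\text{where } t=\lim M_n/M'_n .
\]
If $t=0$, then $a+a'=0$ while $a$ or $a'$ has norm one, contrary to~\eqref{eq:pointed}. So $t>0$, and (C2) follows. For (C3), write $f_n=g'_ng_ng''_n$ with $\|w(g_n)\|=\osc(f_n)$. After division by $\osc(f_n)$, the three weights converge to points of $\Cone$, the middle one nonzero. Their sum is nonzero by~\eqref{eq:pointed}.

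We prove the following claim by induction on $|U|$.
\begin{quote}
If each $f_n$ is a $U$-word and a factor of $\rho_n$, then $(w(f_n))$ is conic.
\end{quote}
For the set of all tapes, the claim and (C3) contradict $w(\rho_n)=0$. This will prove the lemma.

\smallskip\noindent\emph{Step 1: single pieces.}
A $U$-round without its last letter is empty or is a $U'$-word for some $U'\subsetneq U$. By the induction hypothesis and (C2), factors of $U$-pieces of $\rho_n$ have conic weights. By (C3), for $U$-pieces $p_n$ of $\rho_n$,
\begin{equation}\label{eq:piece}
\osc(p_n)\to\infty\quad\text{implies}\quad\lim w(p_n)/\osc(p_n)\in\Cone\setminus\{0\}.
\end{equation}

\noindent\emph{Step 2: collections of pieces.}
For a finite multiset $R$ of pieces, let $w(R)$ be its total weight and let $\mu(R)=\sum_{p\in R}(1+\osc(p))$ be its \emph{mass}. Then $\|w(R)\|\le\mu(R)$. Let $\mu_j(R)$ be the mass of the pieces in $R$ of oscillation at most $j$. Call a sequence $(R_n)$ of multisets of $U$-pieces of $\rho_n$ \emph{sparse} if for all $j$ and $\epsilon>0$ there is a constant $B$ such that
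\[
\mu_j(R_n)\le\epsilon\,\mu(R_n)+B\qquad\text{for almost all } n.
\]
We show that
\begin{equation}\label{eq:sparse}
\text{if $(R_n)$ is sparse and $\mu(R_n)\to\infty$, then }\lim w(R_n)/\mu(R_n)\in\Cone\setminus\{0\}.
\end{equation}

Let $j_n$ be the largest $j\in\{1,\dots,n\}$ with $\mu_j(R_n)\le\mu(R_n)/j$. Then $j_n\to\infty$, so deleting the pieces of oscillation at most $j_n$ does not change the limit. After the deletion, $w(R_n)/\mu(R_n)$ is a convex combination of vectors $w(p)/(1+\osc(p))$ with $\osc(p)>j_n$. By (F4), $d+1$ of them suffice. By~\eqref{eq:piece}, the limit is a convex combination of nonzero points of $\Cone$, and it is nonzero by~\eqref{eq:pointed}. This proves~\eqref{eq:sparse}. Together with (C1), it shows that every sparse sequence has conic weights.

\smallskip\noindent\emph{Step 3: a walk through types.}
Cut $f_n$ from the left into as many $U$-pieces as possible. The remainder consists of at most one round, followed by a word that is empty or is a $U'$-word with $U'\subsetneq U$. The remainder, the first piece and the last piece have conic weights, so we may disregard them.

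Each pair of adjacent pieces is an occurrence of a type in $\rho_n$. Regard every remaining piece as an edge from the type at its left end to the type at its right end. These edges form a walk. Decompose it into one simple path and a multiset of simple cycles.

Let $Q$ be such a path or cycle. Let $j'>j$, and let $K(j')$ be the number of types of level at most $j'$. The edges of $Q$ enter different types, so at most $K(j')$ of them enter a type of level at most $j'$. Suppose an edge of oscillation at most $j$ enters a type of higher level. By~\eqref{eq:glue}, the next edge of $Q$, if there is one, has oscillation greater than $j'$. Therefore
\[
\mu_j(Q)\le(j+1)\bigl(K(j')+1+\mu(Q)/j'\bigr).
\]
Taking $j'$ large, we find for all $j$ and $\epsilon>0$ a constant $B(j,\epsilon)$, independent of $n$ and $Q$, such that
\begin{equation}\label{eq:simple}
\mu_j(Q)\le\epsilon\,\mu(Q)+B(j,\epsilon).
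\end{equation}

\noindent\emph{Step 4: the path and the non-recurrent cycles.}
Let $R_n$ consist of the edges of the path and of all cycles that visit a non-recurrent type. Fix $j$ and $\epsilon$, and let $B=B(j,\epsilon)$. A cycle $Q$ of mass at least $B/\epsilon$ satisfies $\mu_j(Q)\le2\epsilon\mu(Q)$.

A cycle of smaller mass visits only types of level less than $B/\epsilon$, and there are finitely many of these. The walk visits each non-recurrent one a bounded number of times, because $2i$ visits yield $i$ disjoint occurrences in $\rho_n$. So the cycles of smaller mass contribute bounded mass to $R_n$. Applying~\eqref{eq:simple} to the path as well, we see that $(R_n)$ is sparse. Hence $(w(R_n))$ is conic.

\smallskip\noindent\emph{Step 5: the other cycles.}
By~\eqref{eq:glue}, all other cycles are loops. By (F4), their total weight is a sum of at most $d$ terms $t_nw(Q_n)$, where $t_n\ge0$ and $Q_n$ is one of these cycles, of nonzero weight. Consider one term. If $\mu(Q_n)$ is bounded, then $w(Q_n)$ equals a fixed point of $\Cone$ for almost all $n$. Otherwise~\eqref{eq:sparse} applies, since $(Q_n)$ is sparse by~\eqref{eq:simple}. In both cases the term is conic by (C1). Now (C2) completes the induction. \qed
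\end{proof}

\subsection{Proof of Proposition~\ref{prop:dense}}\label{sec:induction}

We use induction on the dimension $d$, for all block systems at once.

Suppose first that $\osc(\rho_n)$ is bounded, as it is when $d=0$. Then for some $r$, all blocks of almost all $\rho_n$ have rank at most $r$. By Lemma~\ref{lem:delay} with $D=F(r)$, almost all $\rho_n$ have no hard conflict, and Lemma~\ref{lem:repair} gives the required solutions.

Otherwise take loops $c_1,\dots,c_h$ and coefficients $\lambda_i$ from Lemma~\ref{lem:loops}. Let $U_i$ be the set of tapes of $c_i$, and $\theta_i$ its base type. Let $V\ne\{0\}$ be the real span of the weights $w(c_i)$. They generate a subgroup of some finite index $\kappa$ in $V\cap\Z^d$. Choose a homomorphism $\pi:\Z^d\to\Z^{d'}$ with kernel $V\cap\Z^d$ and $d'<d$. We shall find a solution for the weight $\pi\circ w$, insert loops to restore $w=0$, and then apply Lemma~\ref{lem:repair}.

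\smallskip\noindent\emph{Step 1: a system of smaller dimension.}
Consider all joints whose type is the type of a joint of some $c_i$. Let $Z$ be the set of pairs $(\sigma,z)$ such that one of these joints contains a short block with content $z$ on tape $\sigma$. Their levels are bounded, so $Z$ is finite. By Lemma~\ref{lem:joint}(ii), almost all $\rho_n$ satisfy the regular condition
\begin{equation}\label{eq:avoid}
\parbox{0.85\textwidth}{for every $(\sigma,z)\in Z$, no item with content $z$ has a class that is $E$-related to $\sigma$.}
\end{equation}
They also contain a block for every pair in $Z$. Hence
\begin{equation}\label{eq:compatible}
(\sigma,z),(\tau,z)\in Z\quad\text{implies}\quad(\sigma,\tau)\notin E,
\end{equation}
and this includes the case $\sigma=\tau$.

Almost all $\rho_n$ contain pairwise disjoint occurrences of $\theta_1,\dots,\theta_h$. Indeed, take $h$ disjoint occurrences of each type, keep the one that ends first, and repeat with the other types. Each choice meets at most one candidate of each other type. Fix the lexicographically first tuple of disjoint occurrences, a choice that is MSO-definable.

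For each $i$ and each tape $\sigma\notin U_i$, at most one block of $\sigma$ contains the $i$-th occurrence in its window. We call these blocks, together with all names, the \emph{anchors}. The blocks among them are selected by fixed selectors, so in almost all $\rho_n$ no two anchors conflict. The \emph{pattern} of the anchors records which pairs $(i,\sigma)$ have an anchor and which pairs share one. It is the same for almost all $n$.

Mark in $\rho_n$ the two pieces of each chosen occurrence and the window of the anchor of each pair $(i,\sigma)$. This gives a word $\hat\rho_n$ over a finite alphabet $\hat T$, whose letters write and weigh as their unmarked versions do. Let $\hat L$ consist of the marked words such that
\begin{itemize}
\item the unmarked word is in $L$ and satisfies~\eqref{eq:avoid};
\item the marks describe disjoint occurrences of $\theta_1,\dots,\theta_h$ and their anchors, with the pattern above.
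\end{itemize}
This language is regular. With the weight $\pi\circ w$ and the same tapes, names and relation $E$, it defines a block system of dimension $d'$. Since the marking is MSO-definable, each selector on $\hat\rho_n$ translates into a selector on $\rho_n$. So $(\hat\rho_n)$ is admissible for the new system.

\smallskip\noindent\emph{Step 2: applying the induction hypothesis.}
For almost all $n$, the statements of Step~1 hold for $\rho_n$ and the conclusion of the proposition holds for $\hat\rho_n$. Fix such an $n$ and a morphism $\gamma:T^*\to G$ into a finite group. By (F3), choose $\eta:\Sigma^*\to G'$ injective on the set of contents of the anchors of $\rho_n$. Put $M=|G||G'|$.

Form the product of the following morphisms from $\hat T^*$ into finite groups: $\gamma$ on the unmarked word, $w$ modulo $\kappa M$, the image under $\eta$ of each track, and the image under $\eta$ of what is written on $\sigma$ in the window marked $(i,\sigma)$, for each $(i,\sigma)$. Apply the induction hypothesis to this product. We obtain a conflict-free word $u\in L$ that satisfies~\eqref{eq:avoid} and has distinguished disjoint occurrences of $\theta_1,\dots,\theta_h$. Moreover, $\gamma(u)=\gamma(\rho_n)$, the weight $w(u)$ lies in $\kappa M\,(V\cap\Z^d)$, and
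\begin{equation}\label{eq:anchors}
\parbox{0.85\textwidth}{the contents of different anchors of $u$ with $E$-related classes have different images under $\eta$.}
\end{equation}

\noindent\emph{Step 3: restoring the weight.}
By the choice of $\kappa$, there are integers $N_i$, all divisible by $M$, with $w(u)+\sum_iN_iw(c_i)=0$. Adding a large multiple of $(M\lambda_i)_i$, we may assume that every $N_i$ exceeds
\[
B=|u|+2\max_i|c_i|.
\]
Let $\tilde p_i\tilde p'_i$ be the distinguished occurrence of $\theta_i$. Replace it by the \emph{region} $\tilde p_i\,c_i^{N_i}\,\tilde p'_i$, for every $i$, and call the result $v$. Since $c_i$ is a cycle of $\mathcal A$ at the state recorded in $\theta_i$, we have $v\in L$. Also $w(v)=0$ and $\gamma(v)=\gamma(\rho_n)$. By~\eqref{eq:glue}, any two consecutive pieces of the $i$-th region form a joint with the type of a joint of $c_i$.

\smallskip\noindent\emph{Step 4: $v$ has no hard conflict.}
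Call a block of $v$ \emph{new} if one of its delimiters lies in an inserted factor $c_i^{N_i}$. It then lies within two consecutive pieces of the $i$-th region, and its length is at most $B$. If it is short, its tape and content form a pair in $Z$.

All other items are \emph{old}, and correspond to items of $u$. An old item is \emph{grown} if it has a letter in an inserted factor. An old item that is not grown has the same content as in $u$, and so has length at most $B$.

A grown item has length greater than $B$. It is also an anchor: if it is a block with a letter in $c_i^{N_i}$, its tape is not in $U_i$, so its window contains the whole region. As $M$ divides every $N_i$, its content has the same image under $\eta$ as in $u$. By~\eqref{eq:anchors} and by their lengths, grown items take part in no conflict. Since $u$ is conflict-free, every conflict of $v$ therefore involves a new block.

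Suppose that a new block $a$, on tape $\sigma$ in the $i$-th region, has a hard conflict with an item $a'$. Its delay $D$ is at most $F(\min(\rank(a),\rank(a')))$. There are four cases.
\begin{enumerate}
\item \emph{The item $a'$ is new and the windows intersect.} Then both blocks lie within two consecutive pieces of the same region, contrary to Lemma~\ref{lem:joint}(i).
\item \emph{The item $a'$ is new and the windows are disjoint.} By (D2), both blocks have length $D$ and so are short. This contradicts~\eqref{eq:compatible}.
\item \emph{The item $a'$ is old and both delimiters of $a$ lie in $c_i^{N_i}$.} As $a'$ is not grown, it has no letter there. By (D1), $a$ is short. So $a'$ violates~\eqref{eq:avoid} in $u$.
\item \emph{The item $a'$ is old and only one delimiter of $a$ lies in $c_i^{N_i}$.} By symmetry, assume that $a$ begins in $\tilde p_i$ and ends in the first piece $p$ of $c_i$. Write its content as $\alpha\beta$, where $\beta$ is written in $p$. Let $k$ be the level of $\theta_i$. Since $a'$ has no letter in $p$, (D1) gives $|\beta|\le2D\le2F(r_k)$.

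Now $p\equiv_k\tilde p'_i$, so by (c) the output of $\tilde p'_i$ on $\sigma$ also begins with $\beta\sep$. The block of $u$ on $\sigma$ that begins in $\tilde p_i$ and ends in $\tilde p'_i$ thus has content $\alpha\beta$. It is not $a'$, because the insertion separates its delimiters by further delimiters of $\sigma$. It therefore conflicts with $a'$ in $u$, which is impossible.
\end{enumerate}

So $v$ has no hard conflict. Lemma~\ref{lem:repair} turns it into a solution with image $\gamma(\rho_n)$. This proves Proposition~\ref{prop:dense}, and with it Theorems~\ref{thm:complete} and~\ref{thm:main}. \qed

\section{Related work}\label{sec:related}

\noindent\textbf{String constraint solving.}
Lin and Barcel\'o~\cite{LB16} introduced straight-line string constraints with transducers, and showed that lengths and finitely many disequalities can be added. Later work added further string functions~\cite{CHL19}, integer arguments~\cite{CHH20} and more liberal dependency conditions~\cite{AAD19}. Some restriction on equations is needed, as a recent preprint proves word equations with length constraints undecidable~\cite{WELC26}. Disequalities and related position constraints are studied in~\cite{CHHHL25}. Havlena et al.~\cite{HHHL25} decide one negated containment together with regular constraints and chain-free equations, without lengths.

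\smallskip\noindent\textbf{Sequences and lists.}
The closest work is that of Hu et al.~\cite{HCRSW25}, from which we take the term language, the encoding of sequences and the transducers for the sequence operations. Their decidability theorem is the case of Theorem~\ref{thm:main} without the new atoms. Je\.z et al.~\cite{JLMR23} treat sequences as words over an infinite alphabet with an alphabet theory. Among recent solvers, TranSMT~\cite{HLW26} combines incomplete analyses of string transformations and is evaluated on quantifier-free split constraints with fixed indices, among other benchmarks. DueList~\cite{GFM26} handles list combinators by abstraction refinement and may return no verdict.

\smallskip\noindent\textbf{Automata with global constraints.}
Bargu\~n\'o et al.~\cite{BCGJV13} prove emptiness decidable for tree automata with global equality and disequality tests, including key constraints. In that model, comparing two counts is undecidable. Key and denial constraints have also been studied on data words~\cite{KT10}, where values are atomic. A block system has no equality tests. On the other hand, it has arbitrary linear constraints, and its values are strings written concurrently on different tapes.

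\smallskip\noindent\textbf{Techniques.}
Deciding quantified formulas by complete instantiation is familiar from array logics~\cite{BMS06,GdM09}. Bounded delay is a classical notion for transducers~\cite{FS93}. Proposition~\ref{prop:dense} is an approximation statement in Hall's topology~\cite{Hal50}. The alternative between boundedness and pumping, and the use of two semi-decision procedures, recall the reachability algorithms for vector addition systems of Kosaraju~\cite{Kos82} and Leroux~\cite{Ler11}. To our knowledge, the completeness of instantiation by selectors is new.

\section{Conclusion}\label{sec:conc}

Straight-line string sequence constraints remain decidable when distinctness, disjointness and cardinality lower bounds are added positively, although their length sets are no longer semilinear. Negating one of these constraints, or comparing two sequences index by index, leads to undecidability.

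Our termination proof gives no bound on the number of selectors needed, so the complexity of $\SLD$ is open. We have not implemented the procedure. A practical version would have to derive selectors from spurious models instead of enumerating them. It is also open whether string reversal can be added, since our use of delay relies on all tapes being written in the same direction.

\begin{thebibliography}{99}
\bibitem{AAD19} P.~A. Abdulla, M.~F. Atig, B.~P. Diep, L.~Hol\'ik, and P.~Jank\r{u}. Chain-free string constraints. In \emph{ATVA}, 2019. arXiv:2307.03970.
\bibitem{BCGJV13} L.~Bargu\~n\'o, C.~Creus, G.~Godoy, F.~Jacquemard, and C.~Vacher. Decidable classes of tree automata mixing local and global constraints modulo flat theories. \emph{Log. Methods Comput. Sci.}, 9(2), 2013. arXiv:1302.6960.
\bibitem{BMS06} A.~R. Bradley, Z.~Manna, and H.~B. Sipma. What's decidable about arrays? In \emph{VMCAI}, 2006.
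\bibitem{CHH20} T.~Chen, M.~Hague, J.~He, D.~Hu, A.~W. Lin, P.~R\"ummer, and Z.~Wu. A decision procedure for path feasibility of string manipulating programs with integer data type. In \emph{ATVA}, 2020. arXiv:2007.06913.
\bibitem{CHL19} T.~Chen, M.~Hague, A.~W. Lin, P.~R\"ummer, and Z.~Wu. Decision procedures for path feasibility of string-manipulating programs with complex operations. In \emph{POPL}, 2019. arXiv:1811.03167.
\bibitem{CHHHL25} Y.-F. Chen, V.~Havlena, M.~He\v{c}ko, L.~Hol\'ik, and O.~Leng\'al. A uniform framework for handling position constraints in string solving. In \emph{PLDI}, 2025. arXiv:2504.07033.
\bibitem{FS93} C.~Frougny and J.~Sakarovitch. Synchronized rational relations of finite and infinite words. \emph{Theor. Comput. Sci.}, 108(1), 1993.
\bibitem{GdM09} Y.~Ge and L.~de~Moura. Complete instantiation for quantified formulas in satisfiability modulo theories. In \emph{CAV}, 2009.
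\bibitem{GFM26} P.~Goutagny, A.~Fromherz, and R.~Monat. DueList: A theory of lists with combinators for SMT solvers. arXiv:2609.29962, 2026.
\bibitem{Hal50} M.~Hall, Jr. A topology for free groups and related groups. \emph{Ann. of Math.}, 52(1), 1950.
\bibitem{HLW26} R.~Han, J.~Li, Z.~Wang, F.~Jia, F.~Ma, and J.~Zhang. TranSMT: Joint semantic reasoning for string transformation constraints. arXiv:2612.09621, 2026.
\bibitem{HHHL25} V.~Havlena, M.~He\v{c}ko, L.~Hol\'ik, and O.~Leng\'al. Negated string containment is decidable. In \emph{MFCS}, 2025. arXiv:2506.22061.
\bibitem{HCRSW25} D.~Hu, T.~Chen, P.~R\"ummer, F.~Song, and Z.~Wu. Decision procedure for a theory of string sequences. arXiv:2509.00948, 2025.
\bibitem{JLMR23} A.~Je\.z, A.~W. Lin, O.~Markgraf, and P.~R\"ummer. Decision procedures for sequence theories. In \emph{CAV}, 2023.
\bibitem{KT10} A.~Kara and T.~Tan. Extending B\"uchi automata with constraints on data values. arXiv:1012.5439, 2010.
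\bibitem{Kos82} S.~R. Kosaraju. Decidability of reachability in vector addition systems. In \emph{STOC}, 1982.
\bibitem{Ler11} J.~Leroux. Vector addition system reachability problem: A short self-contained proof. In \emph{POPL}, 2011.
\bibitem{LB16} A.~W. Lin and P.~Barcel\'o. String solving with word equations and transducers: Towards a logic for analysing mutation XSS. In \emph{POPL}, 2016. arXiv:1511.01633.
\bibitem{Par66} R.~J. Parikh. On context-free languages. \emph{J. ACM}, 13(4), 1966.
\bibitem{WELC26} Satisfiability of word equations with length constraints is undecidable. Preprint, arXiv:2612.13897, 2026.
\bibitem{Tho97} W.~Thomas. Languages, automata, and logic. In \emph{Handbook of Formal Languages}, volume~3. Springer, 1997.
\end{thebibliography}

\end{document}
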